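\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The Tractability Threshold for Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many operator evaluations are needed to solve a generalized inverse mixed variational inequality in $\R^d$ when its two operators are strongly coupled monotone, but neither is assumed to be monotone. We show that tractability ends at condition number $K=1+\Theta(1/\log d)$. For $K\le 1+c/\log d$, the distance to the solution can be halved with $O(d)$ evaluations. For $K\ge 1+C/\log d$, every randomized algorithm needs $2^{\Omega(d^{1/12})}$ evaluations, even with exact values and derivatives of all orders. For each fixed $K>1$ this bound becomes $2^{\Omega(d^{1/6})}$. Furthermore, at any fixed small relative precision, the complexity is $2^{\Theta(d)}$ for each fixed $K>1$. The lower bounds already hold for equations $F(w)=0$ with a nearly isometric map $F$.
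\end{abstract}

\section{Introduction}
\subsection{Background on Coupled Monotonicity and Dynamical Systems}
Let $\Omega\subset\R^d$ be closed and convex, let $h$ be a convex function, and let $F,g:\R^d\to\R^d$. The \textbf{generalized inverse mixed variational inequality (GIMVI)} asks for a point $w^*$ with $F(w^*)\in\Omega$ and
\begin{equation}\label{gimvi}
\langle g(w^*),v-F(w^*)\rangle+h(v)-h(F(w^*))\ge0\qquad\forall v\in\Omega .
\end{equation}
Mixed variational inequalities correspond to $F=I$, and their inverse versions to $g=I$. If $P$ denotes the proximal operator of $h$ on $\Omega$, the solutions of \eqref{gimvi} are the zeros of the residual
\[
\Psi(w):=F(w)-P\big(F(w)-g(w)\big).
\]

Following work on second-order systems \cite{Nam2} and on monotone inclusions \cite{HV}, Nam \cite{Nam3} studied the system
\begin{equation}\label{third}
w^{(3)}+a_2w^{(2)}+a_1w^{(1)}+a_0\Psi(w)=0
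\end{equation}
and proved that an explicit discretization converges linearly. The structural hypothesis in that paper is \textbf{strong coupled monotonicity}:
\begin{equation}\label{coupled}
\langle F(w)-F(v),g(w)-g(v)\rangle\ge\zeta\|w-v\|^2 .
\end{equation}
It is used together with strong monotonicity of $F$ and an inequality between the constants.

For Lipschitz operators, \eqref{coupled} alone gives a unique solution and a global error bound (Proposition \ref{wellposed}). It is natural to ask whether it also permits efficient computation, by a system of higher order or by any other means. We answer this question.

\subsection{Some Historical Aspects}
Condition \eqref{coupled} has long been used for general variational inequalities \cite{PY,He}, and more recently for non-monotone inclusions \cite{LDT}. The methods of \cite{He,LDT} do not need monotonicity of the individual operators, but they are implicit: each step inverts a map such as $F+g$.

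Exponential oracle lower bounds are known for Brouwer fixed points \cite{HPV,Rub} and for nonconvex--nonconcave min-max problems \cite{BCCH}. Those problems have no global error bound. Lower bounds of polynomial size are known for linear systems \cite{Sha}, for fixed-point problems with derivative oracles \cite{JR}, and for Gauss--Newton methods \cite{YG}. We use the standard device of hiding a chain of coordinates in random directions \cite{NY,CDHS}. In its usual form it gives chains of length at most $d$.

On the geometric side, John \cite{John61,John68} initiated the study of nearly isometric maps. Matou\v{s}kov\'a \cite{Mat} showed that in high dimension they can be far from every isometry, and Kalton \cite{Kal} found the sharp estimate. We borrow from this circle of ideas, and from \cite{KP}, the use of rotations whose angle is the logarithm of an amplitude. Writing the traversal of a tree as a product of local permutations is an idea familiar from reversible computation \cite{LMT}.

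\subsection{Our Contributions}
If $F$ and $g$ have Lipschitz constants $\eta$ and $\beta$, put $K:=\sqrt{\eta\beta/\zeta}\ge1$. We count the evaluations needed to halve the distance to $w^*$. Our results are the following.
\begin{itemize}
\item With exact values and derivatives, more than $2^n$ evaluations are needed once $d\ge e^{C/(K-1)}n^6$ (Theorem \ref{exact}).
\item With relative error $\delta$, the same holds once $d\ge e^{C/(K-1)}\delta^{-4}n$ (Theorem \ref{inexact}). For fixed $K>1$ and $\delta$, exhaustive search is therefore optimal up to the constant in the exponent.
\item If $K\le1+c/\log d$, then $O(d)$ evaluations suffice (Theorem \ref{upper}). The threshold is thus $1+\Theta(1/\log d)$ in both models.
\end{itemize}
The lower bounds hold for all randomized algorithms. For exact evaluations we do not determine the best power of $d$ in the exponent, which lies between $1/6$ and $1$.

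The hard maps imitate a cyclic shift of exponentially many nearly orthogonal directions. No linear near-isometry can do this. We factor the shift into plane rotations along a binary tree, and we let the angles depend on the point so that only a few rotations act at a time.

Section \ref{prelim} sets up the model and the common tools. Section \ref{secexact} treats exact evaluations. Section \ref{secinexact} treats inexact evaluations and contains the upper bounds.

\section{Definitions and Preliminaries}\label{prelim}
The letter $C$ denotes absolute constants which may change from line to line. Throughout, $0<\eps\le\eps_0$ and $n\ge n_0$, where $\eps_0$ is a sufficiently small and $n_0$ a sufficiently large absolute constant. We write $\varphi(t):=\min\{1,\max\{0,t\}\}$. When we differentiate maxima, we use the fact that two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.

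\subsection{Coupled Monotone Pairs and Oracles}
Multiplying $F$ and $g$ by positive constants, and rescaling $\Omega$ and $h$ accordingly, we arrive at the following normalization.

\begin{assumption}\label{A}
The function equal to $h$ on $\Omega$ and to $+\infty$ elsewhere is proper, convex and lower semicontinuous. The operators $F,g:\R^d\to\R^d$ are $K$-Lipschitz and satisfy \eqref{coupled} on $\R^d$ with $\zeta=1$.
\end{assumption}

The next fact is of a classical type; compare \cite{PY}.

\begin{prop}\label{wellposed}
Under Assumption \ref{A}, Problem \eqref{gimvi} has exactly one solution, and
\[
\frac{1}{2K}\|w-v\|\le\|\Psi(w)-\Psi(v)\|\le2K\|w-v\|\qquad\forall w,v\in\R^d .
\]
\end{prop}
\begin{proof}
Let $\Delta$ denote the difference of values at $w$ and $v$. The vector $\Psi-g$ is a subgradient of the function in Assumption \ref{A} at the point $F-\Psi$. Hence $\langle\Delta F-\Delta\Psi,\Delta\Psi-\Delta g\rangle\ge0$, and so
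\[
\|\Delta\Psi\|^2+\|w-v\|^2\le\langle\Delta\Psi,\Delta F+\Delta g\rangle\le2K\|\Delta\Psi\|\,\|w-v\| .
\]
This gives both inequalities. The range of $\Psi$ is therefore closed, and it is open by invariance of domain. Thus $\Psi$ is a bijection.
\end{proof}

\begin{dfn}
Queried at $w$, the \emph{$0$-oracle} returns the germs of $F$ and $g$ at $w$, and in particular their values and all derivatives that exist. For $\delta>0$, a \emph{$\delta$-oracle} returns any two vectors within $\delta\|\Psi(w)\|$ of $F(w)$ and $g(w)$.

We denote by $N(d,K,\delta)$ the least number of queries with which a randomized algorithm, knowing $\Omega$ and $h$, finds a point within $1/2$ of $w^*$ with probability at least $1/2$. This is required for every instance that satisfies Assumption \ref{A} and $\|w^*\|\le1$, and for every $\delta$-oracle.
\end{dfn}

In our hard instances $g=F$, $h=0$ and $\Omega=\R^d$. Then $\Psi=F$, and $\delta$ is the usual relative error.

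\subsection{Near-Isometries}
\begin{dfn}
A map $T:\R^d\to\R^d$ is \emph{$\eps$-rigid} if every point has a neighborhood on which $T-Q$ is $\eps$-Lipschitz for some orthogonal matrix $Q$.
\end{dfn}

\begin{lem}[cf.\ \cite{John68}]\label{global}
Let $T$ be $\sigma$-rigid with $\sigma\le1/2$. Then $T$ is a bijection, $T^{-1}$ is $2\sigma$-rigid, and
\[
(1-\sigma)\|w-v\|\le\|T(w)-T(v)\|\le(1+\sigma)\|w-v\| .
\]
\end{lem}
\begin{proof}
By the contraction principle, $T$ is a local homeomorphism with $(1-\sigma)^{-1}$-Lipschitz local inverses. Segments therefore lift, so $T$ is a covering of $\R^d$ and hence a bijection. The local Lipschitz bounds for $T$ and $T^{-1}$ are global by convexity. Finally, $T^{-1}-Q^{-1}=Q^{-1}\circ(Q-T)\circ T^{-1}$.
\end{proof}

We first build maps on a large space $(\R^D)^M$, whose elements $x=(x_1,\dots,x_M)$ consist of $M$ blocks. Let $\cS$ be a family of subsets of $\{1,\dots,M\}$ which cover this set and all contain $1$. Write $x_S$ for the restriction of $x$ to $S$, and put $\|x\|_\cS:=\max_{S\in\cS}\|x_S\|$.

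\begin{dfn}\label{srigid}
A self-map $\Phi$ of $(\R^D)^M$ is \emph{$(\cS,\eps)$-rigid at $x^0$} if, near $x^0$, we have $\Phi(x)=Qx+E(x)$, where for some $S\in\cS$:
\begin{itemize}
\item[(i)] $Q$ is orthogonal and is the identity on the blocks outside $S$;
\item[(ii)] the values of $E$ are supported on $S$, $\|E(x^0)\|\le\eps$, and $\|E(x)-E(x')\|\le\eps\|x-x'\|_\cS$.
\end{itemize}
\end{dfn}

Given $d\times D$ matrices $U_1,\dots,U_M$, let $U=(U_1,\dots,U_M)$, let $U_S$ be the corresponding submatrices, and let $u$ be the first column of $U$. We transfer $\Phi$ to $\R^d$ by
\begin{equation}\label{transfer}
T(w):=w+\lambda\,U\big(\Phi(x)-x\big),\qquad \lambda:=\sqrt{1+\|w\|^2},\qquad x:=U^\top w/\lambda .
\end{equation}

\begin{lem}\label{instance}
Suppose that all singular values of all $U_S$, $S\in\cS$, lie in $[1-\eps,1+\eps]$. Suppose also that $\Phi$ is $(\cS,C\eps)$-rigid at every $x$ with $\|x\|_\cS\le3/2$. Then, for an absolute constant $C_1$, the data
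\begin{equation}\label{data}
F=g=\frac{T-0.9u}{1-C_1\eps},\qquad h=0,\qquad\Omega=\R^d
\end{equation}
satisfy Assumption \ref{A} with $K=1+3C_1\eps$, and $\|w^*\|\le1$. If the first coordinate of $\Phi(x)$ in \eqref{transfer} is at most $C\eps$ in absolute value, then
\begin{equation}\label{far}
\|T(w)-0.9u\|\ge0.8\lambda\qquad\text{and}\qquad\|w-w^*\|>1/2 .
\end{equation}
\end{lem}
\begin{proof}
We have $\|x\|_\cS\le1+\eps$, so locally
\[
T(w)=w+U_S(Q_S-I)U_S^\top w+\lambda U_SE(x)_S ,
\]
where $Q_S$ is the part of $Q$ acting on $S$. Let $V$ be the isometric factor in the polar decomposition of $U_S$. Then $\|U_S-V\|\le\eps$, so the linear part above is within $C\eps$ of the orthogonal matrix $I+V(Q_S-I)V^\top$. The function $\lambda$ is $1$-Lipschitz, and $w\mapsto w/\lambda$ has derivative of norm at most $1/\lambda$. Hence the last term is locally $C\eps$-Lipschitz. Thus $T$ is $C_1\eps$-rigid, and $\big|\|T(w)\|-\|w\|\big|\le C\eps\lambda$. Lemma \ref{global} gives the first assertion, with $\|w^*\|\le0.9+C\eps$.

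Since $1\in S$ and $\|U_S^\top U_S-I\|\le3\eps$, the number $\langle T(w),u\rangle/\lambda$ is within $C\eps$ of the first coordinate of $\Phi(x)$. Under the last hypothesis we obtain
\[
\|T(w)-0.9u\|^2\ge\|w\|^2+0.81-C\eps\lambda^2\ge0.64\lambda^2 .
\]
As $T(w^*)=0.9u$ and $T$ is $(1+C_1\eps)$-Lipschitz, \eqref{far} follows.
\end{proof}

The matrix $U$ will be Gaussian, and we use the following standard estimates.

\begin{lem}[\cite{DS}]\label{gauss}
Let $G$ be a $d\times s$ matrix, $s\le d$, with independent $\mathcal N(0,1/d)$ entries, and let $t>0$. Except with probability $2e^{-dt^2/2}$, all singular values of $G$ are within $\sqrt{s/d}+t$ of $1$. For fixed $w$, except with probability $e^{-dt^2/2}$, we have $\|G^\top w\|\le(\sqrt{s/d}+t)\|w\|$.
\end{lem}

\subsection{A Circuit of Rotations}
Traverse the complete binary tree of height $n$ depth first, visiting left children first. Number the events of entering and leaving a node consecutively by $1,\dots,M$, where $M=2^{n+2}-2$. Let $a_v$ and $b_v$ be the numbers of the events of entering and leaving $v$. The subtree of $v$ then occupies the interval $[a_v,b_v]$.

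We call the coordinates of $\xi\in\R^M$ \emph{wires}. A \emph{gate} with angle $\theta\in[0,\pi/2]$ acts on an ordered pair of wires by
\[
(s,t)\mapsto(s\cos\theta+t\sin\theta,\ t\cos\theta-s\sin\theta).
\]
It is \emph{closed} if $\theta=0$ and \emph{open} if $\theta=\pi/2$. Each non-root node $v$, with parent $p$ and height $j$ (leaves have height $0$), owns two gates:
\begin{itemize}
\item the gate $b_v$ acts on the wires $(a_v,b_v)$ and has layer $l(b_v):=3j+1$;
\item the gate $a_v$ acts on the wires $(a_p,a_v)$ and has layer $l(a_v):=3j+2$ if $v$ is a left child, and $l(a_v):=3j+3$ if $v$ is a right child.
\end{itemize}
The gates are thus numbered $2,\dots,M-1$, and gate $i$ touches only wires $\le i$. Gates of one layer act on disjoint wires. Applying the layers $1,\dots,3n$ in this order gives an orthogonal matrix $Q(\theta)$. The wire $a_v$ meets the gates $a_c$ of the children $c$ of $v$, then the gate $b_v$, and then the gate $a_v$. If all gates are open, $Q(\theta)$ is, up to signs, the cyclic shift of the wires $1,\dots,M-1$.

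Fix an input $\xi$. Let $s_i$ be the value entering gate $i$ on its first wire, and let $\alpha_i$ be the norm of the pair entering it. Let $\nu_v$ be the value on the wire $a_v$ just after the gate $b_v$. Put $V_i:=\partial_{\theta_i}Q(\theta)\xi$, so that $\|V_i\|=\alpha_i$. Finally, let
\[
I_v:=\{a_v,b_v\}\cup\{b_c:\ c\text{ is a child of }v\},\qquad J_v:=I_v\cup I_p .
\]
Then $J_v\subset[a_p,b_p]$, $|J_v|\le7$, and each wire lies in at most $6$ of the sets $J_v$. A non-root node $v$ is \emph{cut} if the gate $b_v$ is open or the gate $a_v$ is closed.

\begin{lem}\label{amp}
Let $\kappa\ge0$. Suppose that for each child $c$ of a node $p$, either the gate $a_c$ is closed or $|\nu_c|\le|\xi_{b_c}|+\kappa$. Then $2\|\xi_{I_p}\|+2\kappa$ is an upper bound for $|s_{a_c}|$, for $\alpha_{b_p}$ if $p$ is not the root, and for $\alpha_{a_c}$ whenever $|\nu_c|\le|\xi_{b_c}|+\kappa$.
\end{lem}
\begin{proof}
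The wire $a_p$ starts with the value $\xi_{a_p}$. A gate $a_c$ leaves this value unchanged if it is closed, and otherwise increases its modulus by at most $|\nu_c|$. It remains to note that $|I_p|\le4$.
\end{proof}

\begin{lem}\label{orth}
Vectors $V_i$ of the same layer are orthogonal. Moreover, let $\mathcal G$ be a set of gates such that
\begin{itemize}
\item[(i)] if $b_v\in\mathcal G$, then the gate $a_v$ is closed;
\item[(ii)] if $a_v\in\mathcal G$, then the gate $b_v$ is open, and the left sibling of $v$, if there is one, is cut.
\end{itemize}
Then $\|\sum_{i\in\mathcal G}c_iV_i\|^2\le3\sum_{i\in\mathcal G}c_i^2\alpha_i^2$ for all real $c_i$.
\end{lem}
\begin{proof}
The vector $V_i$ is obtained by inserting a vector supported on the wires of gate $i$ and passing it through the remaining gates. These gates are orthogonal. Hence $V_i\perp V_{i'}$ if $l(i)\le l(i')$ and the inserted vector vanishes on the wires of $i'$ when it reaches that gate. This proves the first assertion.

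Split $\mathcal G$ into three classes: the gates $b_v$, the gates $a_v$ of left children, and those of right children. It suffices to prove orthogonality within each class. By (i), a vector inserted at $b_v$ stays on the wires $a_v,b_v$. This settles the first class.

Now let $i=a_y$ and $i'=a_v$ be distinct gates of one class with $l(i)\le l(i')$, and let $p$ be the parent of $v$. The wires in $[a_p,b_p]$ are coupled to the others only by the gate $a_p$, which comes after $i'$. So we may assume that $y$ is a proper descendant of a child $c$ of $p$. Before the gate $b_c$, the inserted vector is supported in $[a_c,b_c-1]$. If the gate $b_c$ is open, the vector vanishes on the wire $a_c$ after it, and so it never reaches the wire $a_p$. This covers $c=v$. If $c\ne v$ and the gate $a_c$ is closed or comes after $i'$, the vector is still supported in $[a_c,b_c]$ at $i'$. By (ii), there is no other case.
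\end{proof}

\begin{remark}\label{crit}
We will take $\Phi(\xi):=Q(\theta(\xi))\xi$ with locally Lipschitz angles. Let a dot denote the derivative in a direction $\eta\in\R^M$. Then $\dot\Phi=Q(\theta)\eta+\sum_i\dot\theta_iV_i$ almost everywhere. Suppose that near $\xi^0$ all gates that are not closed have their wires in one set $S\in\cS$, and that
\begin{equation}\label{key}
\Big\|\sum_i\dot\theta_iV_i\Big\|\le C\eps\|\eta\|_\cS\qquad\text{for almost every }\xi\text{ and all }\eta .
\end{equation}
By continuity of the angles, $\Phi$ is then $(\cS,C\eps)$-rigid at $\xi^0$, with $Q=Q(\theta(\xi^0))$.
\end{remark}

\section{Exact Evaluations}\label{secexact}
The aim of this section is the following theorem.

\begin{thm}\label{exact}
There is an absolute constant $C_0$ such that, for $1<K\le2$, every integer $n\ge C_0$ and every $d\ge e^{C_0/(K-1)}n^6$,
\[
N(d,K,0)>2^n .
\]
\end{thm}

\subsection{On the Selection of the Angles}
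We fix the parameters
\[
\Lambda:=e^{n/\eps},\qquad\rho_l:=\Lambda^{3(l-3n-1)},\qquad\sigma_l:=\rho_l/\Lambda\qquad(0\le l\le3n+1),
\]
\[
\tau:=n^{-1/2}e^{-2/\eps},\qquad k:=7\lceil100/\tau^2\rceil,\qquad q:=\lceil20n^2/\eps\rceil,\qquad\bar k:=2qk .
\]
Note that $\Lambda\ge\max\{6,\sqrt k,4/\tau,M\}$. Let $\cS$ consist of all sets of at most $\bar k+1$ wires that contain $1$. Let $\|\cdot\|_{(k)}$ denote the largest Euclidean norm of a restriction to at most $k$ coordinates. For wires $i$ and non-root nodes $v$, put
\[
z_i:=\max\{|\xi_i|,\rho_0\},\qquad r_i:=\|z_{[i,M]}\|_{(k)},
\]
\[
B_v:=\|z_{J_v}\|+\frac{r_{a_v-1}}{\Lambda},\qquad t_v:=\eps\log\frac{\sqrt n\,B_v}{r_{b_v}} .
\]
The sequence $r_i$ is nonincreasing. The angles are $\theta_i:=\frac\pi2f_i\psi_i$, where
\[
f_i:=\varphi\Big(\frac\eps n\log\frac{r_{i-1}}{\rho_{l(i)}}\Big),\qquad\psi_{a_v}:=\varphi(t_v+1),\qquad\psi_{b_v}:=\varphi(t_v+2).
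\]
Thus $f_i=0$ if $r_{i-1}\le\rho_{l(i)}$, and $f_i=1$ if $r_{i-1}\ge\Lambda\rho_{l(i)}$. The factor $f_i$ keeps a gate closed until the input reaches it. The factor $\psi_i$ closes it again when the nearby coordinates are small compared with the later ones.

\begin{prop}\label{circuit}
The map $\Phi(\xi)=Q(\theta(\xi))\xi$ has the following properties.
\begin{itemize}
\item[(i)] It is $(\cS,C\eps)$-rigid at every $\xi$ with $\|\xi\|_\cS\le2$.
\item[(ii)] If $1\le i\le M-2$ and $z_j=\rho_0$ for all $j>i$, then all gates $j\ge i+2$ are closed and $|\Phi(\xi)_1|\le\eps$.
\end{itemize}
\end{prop}
\begin{proof}
\emph{Step 1: the values on the wires.} Put $s_M:=\Phi(\xi)_1$ and $l(M):=3n+1$. We prove by induction on the layer that
\begin{align}
|s_i|&\le3(r_{i-1}+\sigma_{l(i)})&&(2\le i\le M),\label{sbound}\\
|\nu_v|&\le|\xi_{b_v}|+\sigma_{l(b_v)+1}&&\text{whenever }t_v\ge-1 .\label{nubound}
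\end{align}
Note that the gate $a_v$ is closed if $t_v\le-1$. Note also that \eqref{sbound} for a gate $i$ implies
\begin{equation}\label{small}
f_i<1\ \Longrightarrow\ |s_i|\le6\Lambda\rho_{l(i)}\le\sigma_{l(i)+1}.
\end{equation}
If $t_v\ge-1$, then either the gate $b_v$ is open or $f_{b_v}<1$. Hence \eqref{nubound} follows from \eqref{sbound} for $i=b_v$.

If $i=a_v$ for a left child $v$, or $i=b_v$ for a leaf $v$, then $s_i=\xi_{i-1}$ and \eqref{sbound} is clear. In all other cases $i-1=b_y$ for a node $y$ with $l(a_y)=l-1$, where $l:=l(i)$, and
\[
s_i=s_{a_y}\cos\theta_{a_y}+\nu_y\sin\theta_{a_y}.
\]
By \eqref{nubound}, the second term has modulus at most $r_{i-1}+\sigma_l$. The first term vanishes unless $f_{a_y}<1$ or $t_y<0$. If $f_{a_y}<1$, then $|s_{a_y}|\le\sigma_l$ by \eqref{small}. If $t_y<0$, then $B_y\le r_{i-1}$, and Lemma \ref{amp} with $\kappa=\sigma_{l-1}$ gives $|s_{a_y}|\le2r_{i-1}+\sigma_l$. This proves \eqref{sbound}.

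We can now prove (ii). For $j\ge i+2$ we have $r_{j-1}\le\sqrt k\rho_0\le\rho_1$, so $f_j=0$. Moreover, $|s_M|\le3(2\rho_0+1/\Lambda)\le\eps$.

\emph{Step 2: live gates.} Call a gate $i$ of a node $v$ \emph{live} if $r_{i-1}\ge\rho_{l(i)}$ and, in addition, $t_v\ge-1$ in case $i=a_v$, or $t_v\ge-2$ in case $i=b_v$. Every other gate is closed in a neighborhood of $\xi$. For a live gate, $\sigma_{l(i)}\le r_{i-1}/\Lambda\le B_v$. Therefore \eqref{sbound}, \eqref{nubound} and Lemma \ref{amp} give
\begin{equation}\label{alpha}
\alpha_i\le8\min\{r_{i-1},B_v\}.
\end{equation}

From now on let $\|\xi\|_\cS<3$, so that $\rho_0\le r_i<4$. The \emph{windows}
\[
W_m:=\{i:\ 2^m\le r_i<2^{m+1}\}
\]
are intervals, and at most $q$ of them are nonempty. A node with parent $p$ is an \emph{interior node} of $W_m$ if $[a_p,b_p]\subset W_m$. It is a \emph{boundary node} of $W_m$ if $[a_p,b_p]$ meets $W_m$ without being contained in it. Each window has at most $4$ boundary nodes of each height, and hence at most $4n$ in all.

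Let $v$ be an interior node of $W_m$ with $t_v\ge-2$. Then $B_v\ge\tau2^m$ and $r_{a_v-1}/\Lambda\le B_v/2$, so $B_v\le2\|z_{J_v}\|$. For any collection of at most $k/7$ such nodes, we obtain
\begin{equation}\label{mass}
\sum_vB_v^2\le24\,\|z_{W_m}\|_{(k)}^2\le96\cdot4^m .
\end{equation}
Since $k\tau^2/7\ge100$, there are fewer than $k/7$ such nodes, and \eqref{mass} holds for all of them together. Consequently, the union of the sets $J_v$ over all nodes with $t_v\ge-2$ has at most $q(k+28n)\le\bar k$ elements. It contains the wires of all live gates. By Remark \ref{crit}, it remains to prove \eqref{key}.

\emph{Step 3: the derivatives of $r_i$.} Put $\beta_m:=\|\eta_{W_m}\|_{(k)}$, so that $\sum_m\beta_m^2\le\|\eta\|_\cS^2$. Let $i\in W_m$, and let $S\subset[i,M]$ be a set attaining the norm $r_i$. Almost everywhere,
\[
|\dot r_i|\le\frac1{r_i}\sum_{m'\le m}\|z_{S\cap W_{m'}}\|\,\beta_{m'}\le\sum_{m'\le m}2^{m'+1-m}\beta_{m'}=:e_m .
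\]
By Young's convolution inequality, $\sum_me_m^2\le16\|\eta\|_\cS^2$.

\emph{Step 4: the terms containing $\dot f_i$.} Consider the live gates $i$ of one layer with $i-1\in W_m$. Their nodes are interior or boundary nodes of $W_m$, all of the same height. By \eqref{alpha} and \eqref{mass}, they satisfy $\sum\alpha_i^2\le C4^m$. Also $|\dot f_i|\le(\eps/n)2^{-m}e_m$. As the $V_i$ of one layer are orthogonal, the sum of $\psi_i\dot f_iV_i$ over the live gates of a layer has norm at most $C(\eps/n)\|\eta\|_\cS$. The $3n$ layers together contribute at most $C\eps\|\eta\|_\cS$.

\emph{Step 5: the terms containing $\dot\psi_i$.} Let $\mathcal G$ be the set of live gates with $\dot\psi_i\ne0$. If $b_v\in\mathcal G$, then $t_v\le-1$, so the gate $a_v$ is closed. If $a_v\in\mathcal G$, then $-1\le t_v\le0$, and hence
\[
r_{b_v}\ge B_v\ge\sigma_{l(a_v)}\ge\Lambda\rho_{l(b_v)} .
\]
Thus $f_{b_v}=1$ and the gate $b_v$ is open. If $y$ is the left sibling of $v$, the same inequality gives $f_{b_y}=1$, so $y$ is cut. Lemma \ref{orth} and \eqref{alpha} now yield
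\[
\Big\|\sum_{i\in\mathcal G}f_i\dot\psi_iV_i\Big\|^2\le C\eps^2\sum_{v:\,-2\le t_v\le0}\Big(\dot B_v^2+\frac{B_v^2}{r_{b_v}^2}\,\dot r_{b_v}^2\Big).
\]
We have $|\dot B_v|\le\|\eta_{J_v}\|+\|\eta\|_{(k)}/\Lambda$. By Step 2 and $\Lambda\ge M$, the first terms therefore sum to at most $C\|\eta\|_\cS^2$.

For the second terms, consider the nodes with $b_v\in W_m$. The interior nodes satisfy \eqref{mass}. Each of the at most $4n$ boundary nodes has $B_v^2\le4^{m+1}/n$, because $t_v\le0$. Hence the second terms sum to at most $C\sum_me_m^2\le C\|\eta\|_\cS^2$. This proves \eqref{key}.
\end{proof}

\subsection{The Lower Bound}
A query has correlation of order $d^{-1/2}$ with an unknown random direction, which is far above $\rho_0$. We therefore replace linear coordinates by nonlinear ones that are much smaller on typical points.

\begin{lem}\label{cool}
Let $0<R\le1$. There exist $D\le Cn^3e^{5/\eps}$ and a random map $\Theta:\R^D\to\R^D$ such that:
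\begin{itemize}
\item[(i)] $\Theta$ is always $C\eps$-rigid and is the identity outside the ball of radius $R$;
\item[(ii)] for each fixed $y$ with $\|y\|\le Re^{-2/\eps}$, the first coordinate of $\Theta(y)$ has modulus less than $\rho_0$ with probability at least $1-M^{-3}$.
\end{itemize}
\end{lem}
\begin{proof}
Put $L:=n(9n+3)$, $b:=\lceil ne^{5/\eps}\rceil$, $D:=1+Lb$, $R_j:=Re^{-j/\eps}$ and $\ell_j:=R_j/\eps$. Write $y=(y_0,(y_{ji}))$ with $1\le j\le L$ and $1\le i\le b$. Choose independent uniform phases $\omega_{ji}\in[0,2\pi)$, and put $\phi_{ji}:=\sqrt b\,y_{ji}/\ell_j+\omega_{ji}$. Define
\[
\chi_0:=y_0,\qquad\chi_j:=\frac{\sqrt2\,\ell_j}{b}\sum_i\sin\phi_{ji},\qquad\chi_j':=\frac{\ell_j}{b}\sum_i\cos2\phi_{ji}.
\]
These functions are $2$-Lipschitz, and the $\chi_j$ depend on disjoint sets of variables. For $j\ge1$ we have $\|\nabla\chi_j\|^2=1+\chi_j'/\ell_j$ and $\|\nabla^2\chi_j\|\le\sqrt2/\ell_j$. Let
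\[
\mu:=\max\Big\{R_{L+1},\ \|y\|-R_2,\ \max_{1\le j\le L}\big(|\chi_j|+|\chi_j'|-R_{j+2}\big)\Big\}.
\]
Let $O$ be the orthogonal map of $\R^{L+1}$ which applies, for $j=1,\dots,L$ in turn, a gate on the coordinates $(0,j)$ with angle $\frac\pi2\varphi(\eps\log(R_j/\mu))$. Let $G$ be the matrix with columns $\nabla\chi_0,\dots,\nabla\chi_L$, and define
\[
\Theta(y):=y+G(O-I)\chi .
\]

If gate $j$ is not closed, then $\mu<R_j$ and all earlier gates are open. The pair entering it is then $(\chi_{j-1},\chi_j)$, and
\begin{equation}\label{chibound}
|\chi_{j-1}|,\ |\chi_j|,\ |\chi_j'|\le\mu+R_{j+1}\le2R_j .
\end{equation}
Almost everywhere, the derivative of $\Theta$ in a direction $\eta$ is
\[
\big(I+G(O-I)G^\top\big)\eta+G\dot O\chi+\sum_{j\ge1}\big((O-I)\chi\big)_j\nabla^2\chi_j\,\eta .
\]
The columns of $G$ are orthogonal. By \eqref{chibound}, those involved in $O-I$ have squared norm within $2\eps$ of $1$. So the first matrix is within $C\eps$ of an orthogonal one, and it depends continuously on $y$. Almost everywhere at most one angle has nonzero derivative. For that gate $\mu\ge R_{j+1}$, so the entering pair has norm at most $3\mu$ by \eqref{chibound}. As $\mu$ is $4$-Lipschitz, the second term is at most $C\eps\|\eta\|$. The third term comes from a block diagonal matrix whose blocks have norm at most $CR_j/\ell_j=C\eps$. Hence $\Theta$ is $C\eps$-rigid. If $\|y\|\ge R$, then $\mu\ge R_1$ and $O=I$. This proves (i).

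Fix $y$ with $\|y\|\le R_2$. By Hoeffding's inequality, $|\chi_j|,|\chi_j'|\le R_{j+2}/2$ for all $j\ge1$, except with probability
\[
4L\exp(-b\eps^2e^{-4/\eps}/16)\le M^{-3}.
\]
In that case $\mu=R_{L+1}$ and all gates are open. The first coordinate of $\Theta(y)$ is then $\chi_L$, and $|\chi_L|\le R_{L+2}<\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Take $\eps:=c(K-1)$ with a small absolute constant $c$, and $R:=\eps/\sqrt{\bar k+1}$. Let $\Theta_1,\dots,\Theta_M$ be independent maps as in Lemma \ref{cool}, and let $\Theta$ apply $\Theta_i$ to the $i$-th block of $(\R^D)^M$. Let the map $\Phi$ of Proposition \ref{circuit} act on the first coordinates of the blocks and fix the other coordinates. Put
\[
\widetilde\Phi:=\Theta^{-1}\circ\Phi\circ\Theta .
\]

\emph{The instance.} Each $\Theta_i$ is a bijection which preserves the ball of radius $R$ and is the identity outside it. So $\Theta_i^{\pm1}$ moves points by at most $2R$. Near any point, it is the sum of an orthogonal map and a $C\eps$-Lipschitz map whose value at that point has norm at most $2R$.

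Let $\|x\|_\cS\le3/2$. The vector $\xi$ of first coordinates of $\Theta(x)$ satisfies $\|\xi\|_\cS\le2$, and it is a $2$-Lipschitz function of $x$ for the norm $\|\cdot\|_\cS$. Let $S$ be the set given by Proposition \ref{circuit}(i) at $\xi$. Near $x$, the map $\widetilde\Phi$ fixes the blocks outside $S$. On $S$ it is a composition of three maps, each the sum of an orthogonal map and an error term. Each error term has Lipschitz constant at most $C\eps$ and value at most $2R\sqrt{|S|}\le2\eps$ at the base point. Thus $\widetilde\Phi$ is $(\cS,C\eps)$-rigid at $x$.

Let $U$ have independent $\mathcal N(0,1/d)$ entries, independent of $\Theta$. Define $T$ by \eqref{transfer} with $\widetilde\Phi$ in place of $\Phi$. If $C_0$ is large, then
\begin{equation}\label{dim}
d\ge C\eps^{-2}e^{4/\eps}\,\bar k\,(D+n)
\end{equation}
with $C$ as large as we wish. Since $\log|\cS|\le C\bar kn$, Lemma \ref{gauss} shows that $U$ satisfies the hypothesis of Lemma \ref{instance} with probability at least $0.99$. In that case \eqref{data} is an admissible instance.

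\emph{The simulation.} Call $(U_j,\Theta_j)$ the $j$-th \emph{key}. Let $T_i$ be defined like $T$, except that $z_j$ is replaced by $\rho_0$ for all $j>i$ when the angles are computed. The gates $j\ge i+2$ are then closed. Hence $T_i$ depends only on the keys $1,\dots,i+1$.

Consider an algorithm with $2^n$ queries, and regard its output as one more query. Note that $2^n+1\le M-2$. Answer its $i$-th query $w_i$ with the germ of \eqref{data}, using $T_i$ in place of $T$. In this run, $w_i$ is independent of the keys $j>i$. For each such $j$, Lemma \ref{gauss} and \eqref{dim} give $\|U_j^\top w_i\|\le Re^{-2/\eps}\|w_i\|$, except with probability $M^{-3}$. Now apply Lemma \ref{cool}(ii) and a union bound over $i$ and $j$. Except with probability $2/M$, we have $|\xi_j|<\rho_0$ at the query $w_i$ for all $i$ and all $j>i$.

These inequalities are strict, so they persist near $w_i$. Therefore $T_i$ and $T$ have the same germ at $w_i$, and the simulated run is the true run. By Proposition \ref{circuit}(ii), the first coordinate of $\widetilde\Phi(x)$ at the output is at most $\eps+2R$ in modulus. By \eqref{far}, the algorithm fails.

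With probability at least $0.9$, the instance is thus admissible and the algorithm fails. Averaging gives a fixed admissible instance on which it fails with probability at least $0.9$.
\end{proof}

\section{Inexact Evaluations}\label{secinexact}
In this section we obtain the optimal dependence on $d$ when $\delta>0$, and we then prove the upper bounds.

\subsection{An Exponential Lower Bound}
\begin{thm}\label{inexact}
There is an absolute constant $C_0$ such that, for $1<K\le2$, $0<\delta\le1$, every integer $n\ge C_0$ and every $d\ge e^{C_0/(K-1)}\delta^{-4}n$,
\[
N(d,K,\delta)>2^n .
\]
\end{thm}

We keep the circuit, take $D=1$, and choose new parameters and angles. Put
\[
\vartheta:=\eps\delta,\qquad\tau:=\vartheta e^{-2/\eps},\qquad k:=\lceil55/\tau^2\rceil .
\]
Let $\cS$ consist of the sets $\bigcup_vJ_v$, where $v$ runs over the non-root nodes of between $1$ and $k$ root-to-leaf paths. For non-root nodes define
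\[
A_v:=\|\xi_{J_v}\|,\qquad\mu_v^2:=A_v^2+\max_{c\text{ child of }v}\mu_c^2,\qquad t_v:=\eps\log\frac{\mu_v}{\vartheta},
\]
\[
\theta_{a_v}:=\frac\pi2\varphi(t_v+1),\qquad\theta_{b_v}:=\frac\pi2\varphi(t_v+2).
\]
The maximum is $0$ at a leaf, and $\log0=-\infty$. The angles now measure mass along whole paths, which allows a threshold $\vartheta$ that is independent of $n$.

\begin{prop}\label{circuit2}
The map $\Phi(\xi)=Q(\theta(\xi))\xi$ has the following properties.
\begin{itemize}
\item[(i)] It is $(\cS,C\eps)$-rigid at every $\xi$ with $\|\xi\|_\cS\le2$.
\item[(ii)] If $1\le i\le M-2$ and $\xi$ is supported on $[1,i]$, then the restriction of $\Phi(\xi)$ to $\{1\}\cup[i+2,M]$ has norm at most $C\vartheta$.
\end{itemize}
\end{prop}
\begin{proof}
All nodes are cut. Whenever this is so, Lemma \ref{amp} with $\kappa=0$ gives
\begin{equation}\label{alpha2}
\alpha_{b_v}\le2A_v,\qquad\text{and}\qquad\alpha_{a_v}\le2A_v\ \text{ if the gate $b_v$ is open}.
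\end{equation}

(i) Let $\|\xi\|_\cS<3$. Join each non-root node that has children to a child attaining the maximum in the definition of $\mu_v$. This partitions the non-root nodes into descending paths that end at leaves. On each path $\mu_v^2=\sum_{y\preceq v}A_y^2$, where $y\preceq v$ means that $y$ lies on the path at or below $v$.

Call a path \emph{heavy} if it contains a node with $t_v\ge-2$. The sum of $A_y^2$ over a heavy path is at least $\tau^2$. The sum over any $k$ paths is at most $6\|\xi\|_\cS^2<54$. Hence there are fewer than $k$ heavy paths. The wires of their gates lie in one set $S\in\cS$, and all other gates are closed near $\xi$.

The gates with $\dot\theta_i\ne0$ satisfy the hypotheses of Lemma \ref{orth}. By \eqref{alpha2}, almost everywhere,
\[
\Big\|\sum_i\dot\theta_iV_i\Big\|^2\le C\eps^2\sum_vA_v^2\frac{\dot\mu_v^2}{\mu_v^2}\le C\eps^2\sum_vA_v^2\bigg(\frac{\sum_{y\preceq v}A_y\|\eta_{J_y}\|}{\sum_{y\preceq v}A_y^2}\bigg)^2,
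\]
where $v$ runs over the heavy paths. The weighted Hardy inequality \cite[Chapter IX]{HLP} states that, for $p_j>0$ and $c_j\ge0$,
\[
\sum_jp_j\bigg(\frac{p_1c_1+\dots+p_jc_j}{p_1+\dots+p_j}\bigg)^2\le4\sum_jp_jc_j^2 .
\]
Apply it on each heavy path with $p_y=A_y^2$ and $c_y=\|\eta_{J_y}\|/A_y$. The sum above is then at most $4\sum_y\|\eta_{J_y}\|^2\le24\|\eta\|_\cS^2$. This proves \eqref{key}, and (i) follows from Remark \ref{crit}.

(ii) Let $Z$ be the set of non-root nodes with $a_v\le i+1\le b_v$. It is a nonempty path descending from a child of the root, and $\xi_{b_v}=0$ for $v\in Z$. Let $\theta'$ be obtained from $\theta(\xi)$ by opening both gates of every node of $Z$.

We claim that $Q(\theta')\xi$ vanishes on $\{1\}\cup[i+2,M]$. Let $v\in Z$ have parent $p$. After the gate $a_v$, the wire $a_p$ carries $\nu_v=\xi_{b_v}=0$. The wire $b_p$ and the subtree of the right sibling of $v$, if there is one, start with zeros and are coupled to the rest only through the wire $a_p$, after this gate. So they end with zeros. When $p$ is the root, the wire $1$ ends with zero as well. Finally, the lowest node $v$ of $Z$ has $b_v=i+1$ or $a_v=i+1$. In the latter case all wires in $[a_v,b_v]$ start with zeros, and only the wire $a_v$ can receive a nonzero value. This proves the claim.

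The angles $\theta$ and $\theta'$ differ only at the nodes $v\in Z$ with $\mu_v<\vartheta$. These lie on one descending path, so they satisfy $\sum A_v^2\le\vartheta^2$. Move linearly from $\theta$ to $\theta'$ in two phases, first opening all the gates $b_v$ and then all the gates $a_v$. All nodes remain cut, and the moving gates satisfy the hypotheses of Lemma \ref{orth}. By \eqref{alpha2}, we get $\|Q(\theta)\xi-Q(\theta')\xi\|\le C\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inexact}]
Take $\eps:=c(K-1)$ with a small absolute constant $c$. Let $U$ be a $d\times M$ matrix with independent $\mathcal N(0,1/d)$ entries, and define $T$ by \eqref{transfer}. The sets in $\cS$ have at most $7nk$ elements, and $|\cS|\le2^{nk}$. If $C_0$ is large, then $d\ge Cnk/\vartheta^2$ with $C$ as large as we wish. By Lemma \ref{gauss}, the hypothesis of Lemma \ref{instance} on $U$ holds with probability at least $0.99$.

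With $x$ as in \eqref{transfer}, let $x'$ be obtained from $x$ by setting the coordinates $j>i$ to zero. Put
\[
T_i(w):=w+\lambda\sum_{j\le i+1}U_j\big(\Phi(x')-x'\big)_j .
\]
This map depends only on $U_1,\dots,U_{i+1}$. Consider an algorithm with $2^n$ queries, regard its output as one more query, and answer the $i$-th query $w_i$ using $T_i$ in place of $T$ in \eqref{data}. Then $w_i$ is independent of the columns $j>i$. By Lemma \ref{gauss} and a union bound, with probability at least $0.99$ we have $\|x-x'\|_\cS\le\vartheta$ at every query.

Assume that both events occur. By Definition \ref{srigid}, the maps $\Phi-I$ and $U(\Phi-I)$ are locally $C$-Lipschitz from $\|\cdot\|_\cS$ to the Euclidean norm on the set $\{\|x\|_\cS\le2\}$. This set is convex, so they are $C$-Lipschitz on it. Moreover, $\Phi(x')-x'$ is supported on a set in $\cS$. Proposition \ref{circuit2}(ii) therefore gives
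\[
|\Phi(x)_1|\le C\vartheta,\qquad\|T(w_i)-T_i(w_i)\|\le C\vartheta\lambda\le0.8\,\delta\lambda .
\]
By \eqref{far}, every answer has relative error at most $\delta$, and the algorithm fails.

Define the oracle to give these answers whenever they are admissible, and exact values otherwise. This is a $\delta$-oracle. Averaging over $U$ completes the proof.
\end{proof}

\subsection{On the Tractable Values of the Condition Number}
We now turn to algorithms. We need the following result.

\begin{thm}[Kalton \cite{Kal}]\label{kalton}
Let $0<\sigma<1$, and let $f$ map the unit ball of $\R^d$ into $\R^d$ with
\[
(1+\sigma)^{-1}\|w-v\|\le\|f(w)-f(v)\|\le(1+\sigma)\|w-v\| .
\]
Then $f$ is uniformly within $C\sigma(1+\log d)$ of an affine isometry.
\end{thm}

\begin{thm}\label{upper}
There is an absolute constant $c_0>0$ such that, for $0\le\delta\le c_0$:
\begin{itemize}
\item[(i)] $N(d,K,\delta)\le(49K^2)^d$ for all $K\ge1$;
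\item[(ii)] $N(d,K,\delta)\le125d+2$ if $K\le1+c_0/(1+\log d)$.
\end{itemize}
Both bounds are attained by deterministic algorithms that use only values.
\end{thm}
\begin{proof}
Since $P$ is nonexpansive, a query at $w$ yields a vector $\widetilde\Psi(w)$ within $3\delta\|\Psi(w)\|$ of $\Psi(w)$.

(i) Query a $(24K^2)^{-1}$-net of the unit ball with at most $(49K^2)^d$ points, and return a point $w$ that minimizes $\|\widetilde\Psi\|$. If $\delta\le1/6$, then $\|\Psi(w)\|$ is at most three times the minimum of $\|\Psi\|$ on the net. Proposition \ref{wellposed} gives $\|w-w^*\|\le1/2$.

(ii) With $\Delta$ as in Proposition \ref{wellposed}, Assumption \ref{A} gives
\[
K^{-1}\|w-v\|\le\|\Delta F\|\le K\|w-v\|,\qquad\|\Delta F-\Delta g\|^2\le2(K^2-1)\|w-v\|^2 .
\]
Apply Theorem \ref{kalton} to $F$, and let $O$ be the linear part of the isometry. Query $0$ once, and put $y:=-\widetilde\Psi(0)$ and $Y(e):=\widetilde\Psi(e)-\widetilde\Psi(0)$. The map $\Psi-F$ is $\sqrt{2(K^2-1)}$-Lipschitz. Hence, if $c_0$ is small,
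\[
\|y-Ow^*\|\le0.01,\qquad\|Y(e)-Oe\|\le0.01\quad\text{for }\|e\|=1 .
\]

If $y=0$, return $0$. Otherwise start with the matrix $A=0$ and repeat the following round.
\begin{enumerate}
\item If some unit vector $e$ satisfies $\|Ae\|<1/2$, query it and go to step 3.
\item Otherwise put $v:=A^{-1}y$ and query $e:=v/\|v\|$. If $\|Y(e)-Ae\|\le0.1$, return $v$.
\item Perform Broyden's update \cite{Bro}: $A\leftarrow A+(Y(e)-Ae)e^\top$.
\end{enumerate}
At each update $\|(A-O)e\|\ge0.09$. So the squared Frobenius norm of $A-O$ decreases by
\[
\|(A-O)e\|^2-\|Y(e)-Oe\|^2\ge0.008 .
\]
Its initial value is $d$, so there are at most $125d$ updates. On termination, $\|v\|\le2.02$ and $\|Ov-y\|\le0.11\|v\|$. Therefore $\|v-w^*\|\le1/4$.
\end{proof}

Combining Theorems \ref{exact}, \ref{inexact} and \ref{upper}, and using that $N$ is nondecreasing in $K$, we obtain the announced description.

\begin{cor}\label{threshold}
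There are absolute constants $c,C>0$ such that the following statements hold for $0\le\delta\le c$ and all large $d$.
\begin{itemize}
\item[(i)] If $K\le1+c/\log d$, then $N(d,K,\delta)=O(d)$.
\item[(ii)] If $K\ge1+C/\log d$, then $N(d,K,\delta)\ge2^{\lfloor d^{1/12}\rfloor}$.
\item[(iii)] For fixed $K>1$, we have $N(d,K,0)\ge2^{\Omega(d^{1/6})}$.
\item[(iv)] For fixed $K>1$ and fixed $\delta>0$, we have $N(d,K,\delta)=2^{\Theta(d)}$.
\end{itemize}
\end{cor}

\begin{remark}
Every explicit discretization of \eqref{third} is an algorithm in our sense. The same is true for systems of any order, with time-dependent, adaptive or random coefficients. Hence the additional monotonicity hypothesis of \cite{Nam3} cannot simply be removed by raising the order of the system. Since $F+g=2F$ in our instances, the lower bounds also apply to the inversion of $F+g$, which is the subproblem of the implicit methods.
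\end{remark}

\begin{remark}
If $F$ or $g$ is the identity, then \eqref{coupled} is ordinary strong monotonicity, and forward--backward iterations converge at a rate independent of $d$. The threshold therefore arises only for the generalized problem. In the case $g=F$, $h=0$, $\Omega=\R^d$, Corollary \ref{threshold} describes the cost of solving $F(w)=0$ under the condition
\[
\|w-v\|\le\|F(w)-F(v)\|\le K\|w-v\| .
\]
\end{remark}

\end{document}
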